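# How Far Is the Nearest Non-trivial Smith Form?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far an $n\times n$ matrix polynomial of degree at most $d$, where $d\ge1$, can be from one with a non-trivial Smith normal form. When every coefficient may be perturbed, the Frobenius distance is at most an absolute constant times the root mean square of the $n^2(d+1)$ scalar coefficients. More generally, for $2\le r\le n$ the largest relative distance to McCoy rank at most $n-r$ has order $r/(n\sqrt{d+1})$, over both $\mathbb R$ and $\mathbb C$.

For complex perturbations and $r=2$ we find the asymptotically sharp constant in two cases. For pencils the largest relative distance lies between $\sqrt2/n$ and $\sqrt2/(n-1)$. The largest relative distance from an $n\times n$ matrix to the derogatory matrices is $(2+o(1))/n$. Bounds of this order fail when zero coefficients must be preserved.

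## 1. Introduction

Unimodular row and column operations bring a square matrix polynomial $\mathcal A$ to its Smith normal form $\operatorname{diag}(s_1,\dots,s_n)$, in which each invariant factor divides the next. Generically $s_1=\dots=s_{n-1}=1$. The form is called *non-trivial* when $s_{n-1}\neq1$, that is, when $\mathcal A(z)$ has rank at most $n-2$ for some $z\in\mathbb C$. For $\mathcal A=tI-M$ this says that the matrix $M$ is derogatory.

With inexact coefficients, the relevant quantity is the distance to a non-trivial Smith form. Giesbrecht, Haraldson and Labahn (2018) study this "radius of triviality". They estimate it from below using a generalized Sylvester matrix of the adjoint, and they compute local minimizers. Related work constructs perturbations that create an eigenvalue of given geometric multiplicity (Boulton, Lancaster and Psarrakos, 2008), or treats prescribed eigenvalues, elementary divisors and multiplicities (Karow and Mengi, 2015; Das and Bora, 2019; Lalhriatpuia, Saha and Sharma, 2026). Noferini and Poloni (2026) survey the area.

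These methods take one input at a time. In this paper we ask how large the radius can be over *all* inputs. The answer is the noise level above which no matrix polynomial of a given size and degree can be certified to have a trivial Smith form.

The corresponding question for algebraic multiplicity is easy. By the pigeonhole principle, two eigenvalues of $M$ lie within $O(\|M\|_F/n)$ of each other, and they can be merged on the diagonal of a Schur form. This usually produces a Jordan block, however, so the Smith form stays trivial. For geometric multiplicity $r$, the only general bound we know comes from discarding the $r$ smallest singular values at a suitable point. In terms of the root mean square coefficient
$$\operatorname{rms}(\mathcal A)=\frac{\|\mathcal A\|_F}{n\sqrt{d+1}},$$
that bound is $\sqrt{rn}\,\operatorname{rms}(\mathcal A)$ for complex perturbations.

Our main contribution is to remove the dimension from this estimate. Let $d\ge1$ and $2\le r\le n$, and allow arbitrary perturbations of degree at most $d$. We show that the distance to McCoy rank at most $n-r$ never exceeds
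$$3\sqrt{r(r-1)}\,\operatorname{rms}(\mathcal A)\ \text{ over }\mathbb C,\qquad 6\sqrt{r(2r-1)}\,\operatorname{rms}(\mathcal A)\ \text{ over }\mathbb R .$$
For all $n,d,r$ there is a real example at distance at least $\sqrt{r(r-1)}\,\operatorname{rms}(\mathcal A)$. In particular, a real matrix polynomial with coefficients in $[-1,1]$ is within Frobenius distance $15$ of a real one with a non-trivial Smith form, whatever its size and degree. For complex perturbations and $r=2$ we also obtain the sharp leading constants for pencils and for scalar matrices.

The proofs use a regularized inverse of $\mathcal A(z)$. A large radius forces this inverse to be nearly holomorphic. Since it also decays at infinity, it must be small, and so $\mathcal A$ must be large.

Several ingredients have precedents. Bounding a spectral gap from above by a topological degree goes back to Vafa and Witten (1984), and Onishi and Fu (2024) do so with a sum rule similar in spirit to our Lemma 3.3. Regularized determinants are standard in non-selfadjoint spectral theory (Brown, 1986; Hager and Sjöstrand, 2008). Our passage to real perturbations uses the bilinear form $b^Tb$, as does the theory of real perturbation values (Bernhardsson, Rantzer and Qiu, 1998). The nuclear norm estimates that lead to Frobenius bounds uniform in $n$ and $d$ appear to be new.

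Section 2 fixes notation and reduces the problem to singular values. Section 3 studies the regularized inverse. Section 4 proves the upper bounds for matrix polynomials, and Section 5 those for scalar matrices. Section 6 gives the matching examples, and Section 7 lists some open questions.

## 2. Preliminaries

In this section we state the problem and collect the tools we need.

### 2.1 Notation and Terminology

Throughout, $d\ge1$, $2\le r\le n$, and $\mathcal A=\sum_{j=0}^dA_jt^j\in\mathbb F[t]^{n\times n}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We do not assume that $\mathcal A$ is regular. An unadorned norm is the Frobenius norm, so $\|\mathcal A\|^2=\sum_j\|A_j\|^2$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$.

**Definition 2.1 (Radius of Triviality).** The *McCoy rank* of $\mathcal A$ is $\min_{z\in\mathbb C}\operatorname{rank}\mathcal A(z)$, which equals the number of ones in its Smith form. Put
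$$\rho_r^{\mathbb F}(\mathcal A)=\inf\{\|\Delta\|:\ \Delta\in\mathbb F[t]^{n\times n},\ \deg\Delta\le d,\ \mathcal A+\Delta\text{ has McCoy rank}\le n-r\}.$$
The *radius of triviality* is $\rho_2^{\mathbb F}(\mathcal A)$. The infimum need not be attained.

**Problem 2.2 (Largest Radius Problem).** Find the supremum of $\rho_r^{\mathbb F}(\mathcal A)/\|\mathcal A\|$ over $\mathcal A\ne0$.

### 2.2 Reduction to Singular Values

Set
$$W(z)=\sum_{j=0}^d|z|^{2j},\qquad H(z)=\frac{\mathcal A(z)^*\mathcal A(z)}{W(z)},$$
and let $x_1(z)\le\dots\le x_n(z)$ be the eigenvalues of $H(z)$. By Cauchy–Schwarz, the smallest $\Delta$ with a prescribed value $\Delta(z)=E$ has coefficients $\bar z^jE/W(z)$ and norm $\|E\|/\sqrt{W(z)}$. The Eckart–Young theorem then gives the standard formula
$$\rho_r^{\mathbb C}(\mathcal A)^2=\inf_{z\in\mathbb C}\bigl(x_1(z)+\dots+x_r(z)\bigr).\tag{1}$$

**Lemma 2.3.**

(a) $\rho_r^{\mathbb C}(\mathcal A)\le\sqrt{rn}\,\operatorname{rms}(\mathcal A)$.

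(b) If $\mathcal A$ is real, then $\rho_r^{\mathbb R}(\mathcal A)\le\sqrt{2rn}\,\operatorname{rms}(\mathcal A)$.

(c) If $\mathcal A$ is real and $2r\le n$, then $\rho_r^{\mathbb R}(\mathcal A)\le\sqrt2\,\rho_{2r}^{\mathbb C}(\mathcal A)$.

*Proof.* The mean of $\|\mathcal A(z)\|^2$ over the $(d+1)$st roots of unity is $\|\mathcal A\|^2$. At one of these roots we therefore have $x_1+\dots+x_r\le r\|\mathcal A\|^2/(n(d+1))$, which proves (a).

For (b), let $\Delta$ be an optimal perturbation at that root $z$, and let $\bar\Delta$ have the conjugate coefficients. If $z$ is real, we may take $\Delta$ real. Otherwise $\sum_jz^{2j}=0$, so $\bar\Delta(z)=0$ and $\bar\Delta$ is orthogonal to $\Delta$. The real perturbation $\Delta+\bar\Delta$ then has the same value at $z$ and has norm $\sqrt2\|\Delta\|$.

For (c), fix any $z$, and let $V$ be spanned by orthonormal eigenvectors of $H(z)$ for $x_1,\dots,x_{2r}$. A symmetric bilinear form on a complex space of dimension $2r$ vanishes on some subspace of dimension $r$. Hence there is $B\in\mathbb C^{n\times r}$ with columns in $V$, $B^*B=I$ and $B^TB=0$.

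Let $\Delta$ have coefficients $\Delta_j=-\bar z^j\mathcal A(z)BB^*/W(z)$. Then $\bar\Delta_jB=0$ for every $j$, so $(\mathcal A+\Delta+\bar\Delta)(z)B=0$ and $\bar\Delta$ is orthogonal to $\Delta$. Thus
$$\|\Delta+\bar\Delta\|^2=2\|\mathcal A(z)B\|^2/W(z)\le2(x_1+\dots+x_{2r}).$$
Now take the infimum over $z$. ∎

### 2.3 Derivatives and Trace Inequalities

Let $\partial,\bar\partial$ be the Wirtinger derivatives, let $\mu$ be planar Lebesgue measure divided by $\pi$, and let $\langle\cdot\rangle_a$ denote the mean over the circle $|z|=a$. For smooth $\varphi$, Green's formula reads
$$\int_{|z|<a}\bar\partial\varphi\,d\mu=\langle z\varphi\rangle_a.\tag{2}$$
For radial functions, $\int h(|z|^2)\,d\mu=\int_0^\infty h(u)\,du$.

We write $f[x,y]$ for the divided difference of a smooth function $f$, with $f[x,x]=f'(x)$. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) states that, in an orthonormal eigenbasis of a Hermitian matrix $H$, the derivative of $f(H)$ in the direction $E$ has entries $f[x_i,x_j]E_{ij}$.

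**Lemma 2.4.** Let $Y$ and $\Phi$ be scalar matrices such that $K=Y\Phi$ is Hermitian with $0\preceq K\preceq I$. If $\Lambda\succ0$, then
$$(\operatorname{Tr}\Lambda K)^3\le\|\Lambda Y\|_*^2\,\|\Phi\Lambda^{1/2}\|^2.$$

*Proof.* Let $y_i$ be an orthonormal eigenbasis of $K^{1/2}\Lambda^{3/2}K^{1/2}$, with eigenvalues $\zeta_i$, and put $w_i=K^{1/2}y_i$. Since $\|w_i\|\le1$, Hölder's inequality gives $w_i^*\Lambda w_i\le(w_i^*\Lambda^{3/2}w_i)^{2/3}=\zeta_i^{2/3}$. Summing, $\operatorname{Tr}\Lambda K\le\sum_i\zeta_i^{2/3}$.

The $\zeta_i$ are also the eigenvalues of $(\Lambda Y)(\Phi\Lambda^{1/2})$. For $p>0$, the inequalities of Weyl and Horn give $\sum|\lambda_i(XZ)|^p\le\sum\sigma_i(X)^p\sigma_i(Z)^p$, with singular values in decreasing order (Horn and Johnson, 1991, §3.3). By this and Hölder's inequality,
$$\sum_i\zeta_i^{2/3}\le\Bigl(\sum_i\sigma_i(\Lambda Y)\Bigr)^{2/3}\Bigl(\sum_i\sigma_i(\Phi\Lambda^{1/2})^2\Bigr)^{1/3}.\qquad∎$$

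## 3. What Does a Large Radius of Triviality Imply?

In this section we assume that $\rho^2=\inf_z(x_1+\dots+x_r)$ is positive, and we construct a smooth approximate inverse of $\mathcal A(z)$. Lemmas 3.1 and 3.2 hold for any smooth positive weight $W$. Section 5 uses them with $W=1$.

### 3.1 A Regularized Inverse

Put $s=\rho^2/r$, so that $x_r(z)\ge s$ for all $z$. Fix $\varepsilon>0$. Rounding the corner of $\min\{(1+\varepsilon)x/s,1\}$ gives a smooth concave function $g$, linear near $0$, with
$$g(0)=0,\qquad g=1\text{ on }[s,\infty),\qquad 0\le g'\le(1+\varepsilon)/s.$$
The function $f(x)=g(x)/x$ is smooth and non-increasing. Define
$$R(z)=f(H(z))\frac{\mathcal A(z)^*}{W(z)},\qquad \beta=\frac{(1+\varepsilon)(r-1)}{s}=\frac{(1+\varepsilon)r(r-1)}{\rho^2}.$$
Then $R$ is smooth on $\mathbb C$, and
$$R\mathcal A=g(H),\qquad 0\preceq g(H)\preceq I,\qquad \operatorname{Tr}g(H)\ge n-r+1,\qquad R=O(W^{-1/2}).\tag{3}$$
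At a given point we abbreviate $g_{ij}=g[x_i,x_j]\ge0$.

**Lemma 3.1.** If $\|U\|_2\le1$, then $\sum_{i,j}g_{ij}|U_{ij}|^2\le\beta$.

*Proof.* Let $\gamma_{ij}$ be the mean of the indicator of $[0,s)$ over the segment from $x_i$ to $x_j$, or its value at $x_i$ if the two coincide. Then $g_{ij}\le(1+\varepsilon)\gamma_{ij}/s$. The rows and columns of $U$ have norm at most one. So it suffices to find $a_i\ge0$ with
$$\gamma_{ij}\le a_i+a_j,\qquad 2\sum_ia_i\le r-1.$$

Let $m\le r-1$ be the number of $x_i$ below $s$. If $m=0$, take all $a_i=0$. Otherwise $\eta=x_r-s$ is positive, because $x_1+\dots+x_r\ge rs$. Put $p_i=(s-x_i)/\eta$ for $i\le m$ and $q_j=(x_j-s)/\eta$ for $j>m$. The $q_j$ are non-decreasing, $q_r=1$, and
$$\sum_{i\le m}p_i\le1+\sum_{m<j<r}q_j.\tag{4}$$
Choose $a_i=\frac12\max\{1,p_i\}$ for $i\le m$, and $a_j=\frac12(1-q_j)_+$ for $j>m$. Since $\sum(p_i-1)_+\le(\sum p_i-1)_+$, inequality (4) gives
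$$2\sum_ia_i=r-1+\sum_{i\le m}(p_i-1)_+-\sum_{m<j<r}q_j\le r-1.$$

If $i,j\le m$, then $\gamma_{ij}=1\le a_i+a_j$. If $i,j>m$, then $\gamma_{ij}=0$. If $i\le m<j$, put $p=\max\{1,p_i\}$ and $q=\min\{1,q_j\}$. Then
$$\gamma_{ij}=\frac{p_i}{p_i+q_j}\le\frac p{p+q}\le\frac{p+1-q}2=a_i+a_j,$$
because $(p+1-q)(p+q)=p^2+p+q-q^2\ge2p$. ∎

### 3.2 The Derivative of the Regularized Inverse

Define
$$D\mathcal A=W\,\partial(\mathcal A/W)=\mathcal A'-(\partial\log W)\mathcal A,\qquad \kappa=\operatorname{Tr}(\bar\partial R\cdot D\mathcal A).$$
At a given point, take a singular value decomposition $\mathcal A(z)=\sum_i\sqrt{Wx_i}\,u_iv_i^*$ and put $c_{ji}=u_j^*(D\mathcal A)v_i$.

**Lemma 3.2.** We have
$$\kappa=\frac1W\sum_{i,j}g_{ij}|c_{ji}|^2\ge0\qquad\text{and}\qquad\|\bar\partial R\|_*\le\sqrt{\beta\kappa/W}.$$

*Proof.* We have $\bar\partial(\mathcal A^*/W)=(D\mathcal A)^*/W$. As $\mathcal A$ is holomorphic, $\bar\partial H=(D\mathcal A)^*\mathcal A/W$. The product rule and the Daleckii–Krein formula give
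$$v_i^*(\bar\partial R)u_j=\bigl(x_jf[x_i,x_j]+f(x_i)\bigr)\frac{\overline{c_{ji}}}W=\frac{g_{ij}\,\overline{c_{ji}}}W.$$
This yields the formula for $\kappa$. The nuclear norm is dual to the spectral norm, so
$$\|\bar\partial R\|_*=\frac1W\max_{\|U\|_2\le1}\Bigl|\sum_{i,j}g_{ij}\overline{c_{ji}}\,U_{ij}\Bigr|.$$
By Cauchy–Schwarz and Lemma 3.1, this is at most $W^{-1}\sqrt{W\kappa}\sqrt\beta$. ∎

We now return to $W=\sum_{j\le d}|z|^{2j}$ and put $\omega=\bar\partial\partial\log W$. The function $\log W$ is subharmonic, and $\partial\log W=d/z+O(|z|^{-3})$ at infinity. Hence $\omega\ge0$ and, by (2), $\int\omega\,d\mu=d$. The total mass of $\kappa$ is therefore controlled by $n$ and $d$ alone.

**Lemma 3.3.** $\displaystyle\int\kappa\,d\mu=\int\omega\operatorname{Tr}g(H)\,d\mu\le nd$.

*Proof.* Since $\bar\partial(D\mathcal A)=-\omega\mathcal A$, we have $\bar\partial\operatorname{Tr}(R\,D\mathcal A)=\kappa-\omega\operatorname{Tr}g(H)$. At infinity $R=O(|z|^{-d})$. The leading terms of $D\mathcal A$ cancel, so $D\mathcal A=O(|z|^{d-2})$. The boundary term in (2) therefore tends to zero. ∎

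## 4. Upper Bounds on the Radius of Triviality

In this section we form an approximate left inverse of a coefficient matrix of $\mathcal A$ by averaging $R$. Lemmas 3.2 and 3.3 bound its nuclear norm, and Lemma 2.4 turns this into a lower bound on $\|\mathcal A\|$. We may assume that $\rho=\rho_r^{\mathbb C}(\mathcal A)$ is positive.

### 4.1 Matrix Pencils

For $d=1$ we have $W=1+|z|^2$ and $\omega=W^{-2}$.

**Theorem 4.1.** If $d=1$, then
$$\rho_r^{\mathbb C}(\mathcal A)\le\frac{\sqrt{r(r-1)}}{n-r+1}\,\|\mathcal A\|.$$

*Proof.* Put
$$\Phi=\begin{pmatrix}A_0\\A_1\end{pmatrix},\qquad Y=\int(1,z)\otimes R\ \omega\,d\mu,\qquad K=Y\Phi=\int g(H)\,\omega\,d\mu.$$
By (3) and Lemma 3.3, $0\preceq K\preceq I$ and $\int\kappa\,d\mu=\operatorname{Tr}K\ge n-r+1$.

The row vector $E=(-\bar z,1)/W$ satisfies $\bar\partial E=-\omega\,(1,z)$ and $\|E\|=W^{-1/2}$. Since $E\otimes R=O(|z|^{-2})$, formula (2) gives $Y=\int E\otimes\bar\partial R\,d\mu$. By Lemma 3.2 and Cauchy–Schwarz,
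$$\|Y\|_*\le\int\sqrt{\beta\kappa\omega}\,d\mu\le\sqrt{\beta\operatorname{Tr}K}.$$
Lemma 2.4 with $\Lambda=I$ yields $(\operatorname{Tr}K)^2\le\beta\|\mathcal A\|^2$. Let $\varepsilon\to0$. ∎

### 4.2 Higher Degree via Block Convolution Matrices

**Theorem 4.2.** For every $d\ge1$,
$$\rho_r^{\mathbb C}(\mathcal A)^2\le\frac{6\,r(r-1)\,n}{(d+2)(n-r+1)^3}\,\|\mathcal A\|^2.$$

*Proof.* Let $0\le j<d$ and $0\le k<2d$, and set $A_i=0$ for $i\notin\{0,\dots,d\}$. Define block matrices $\Phi$ and $Y$ by
$$\Phi_{kj}=A_{k-j},\qquad Y_{jk}=\langle z^{k-j}R\rangle_1.$$
Thus $\Phi$ is the block convolution matrix for multiplication by $\mathcal A$ on vectors of degree less than $d$. With $p(z)=(1,z,\dots,z^{d-1})$,
$$K=Y\Phi=\langle p^*p\otimes g(H)\rangle_1.$$
Since $\langle p^*p\rangle_1=I$, we have $0\preceq K\preceq I$.

Choose the weights
$$\lambda_j=(j+1)(d-j),\qquad\Lambda=\operatorname{diag}(\lambda_j)\otimes I_n,\qquad\ell=\sum_j\lambda_j=\frac{d(d+1)(d+2)}6.$$
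Every diagonal block of $K$ is $\langle g(H)\rangle_1$, and every block column of $\Phi$ has norm $\|\mathcal A\|$. Hence
$$\operatorname{Tr}\Lambda K\ge\ell(n-r+1),\qquad\|\Phi\Lambda^{1/2}\|^2=\ell\|\mathcal A\|^2.\tag{5}$$

To bound $\|\Lambda Y\|_*$, apply Green's formula inside the unit circle for the right half of $Y$, and outside it for the left half. For $0\le j,k<d$,
$$Y_{j,d+k}=\int_{|z|<1}z^{d-1-j}z^k\,\bar\partial R\,d\mu,\qquad Y_{jk}=-\int_{|z|>1}z^{-1-j}z^k\,\bar\partial R\,d\mu.$$
There is no contribution from infinity, because $z^{k-j}R=O(|z|^{-1})$.

For each half of $\Lambda Y$, the integrand is the Kronecker product of a rank one matrix with $\bar\partial R$. Write $u=|z|^2$ and note that $\|p\|^2/W\le\min\{1,1/u\}$. Lemma 3.2 then gives
$$\|\Lambda Y\|_*\le\int\sqrt{\beta\kappa\,Q(|z|^2)}\,d\mu,\qquad Q(u)=\begin{cases}\sum_j\lambda_j^2u^{d-1-j},&u<1,\\ \sum_j\lambda_j^2u^{-2-j},&u>1.\end{cases}$$
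Moreover,
$$\int_0^\infty Q(u)\,du=\sum_j\lambda_j^2\Bigl(\frac1{d-j}+\frac1{j+1}\Bigr)=(d+1)\ell.$$
By Cauchy–Schwarz and Lemma 3.3, $\|\Lambda Y\|_*^2\le\beta nd(d+1)\ell$. Combining this with (5) and Lemma 2.4,
$$\ell^3(n-r+1)^3\le\beta nd(d+1)\ell^2\|\mathcal A\|^2.$$
Substitute the values of $\ell$ and $\beta$, and let $\varepsilon\to0$. ∎

**Theorem 4.3.** Let $d\ge1$ and $2\le r\le n$. Then
$$\rho_r^{\mathbb C}(\mathcal A)\le3\sqrt{r(r-1)}\,\operatorname{rms}(\mathcal A).$$
If $\mathcal A$ is real, then also
$$\rho_r^{\mathbb R}(\mathcal A)\le6\sqrt{r(2r-1)}\,\operatorname{rms}(\mathcal A).$$

*Proof.* If $n\le9(r-1)$, the complex bound follows from Lemma 2.3(a). Otherwise $n-r+1>8n/9$, and it follows from Theorem 4.2 because $6(9/8)^3<9$.

If $2r\le n$, the real bound follows from Lemma 2.3(c) and the complex bound for $2r$. If $n\le2r-1$, it follows from Lemma 2.3(b). ∎

## 5. Monic Pencils and Derogatory Matrices

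In this section we keep the leading coefficient of $\mathcal A=tI-M$ fixed. For $M\in\mathbb C^{n\times n}$, let $\delta(M)$ be the Frobenius distance from $M$ to the complex derogatory matrices.

**Theorem 5.1.** For every $n\ge2$ and $M\in\mathbb C^{n\times n}$,
$$\delta(M)\le\frac{\sqrt{2e}}n\|M\|\qquad\text{and}\qquad n(n-2\log n-4)\,\delta(M)^2\le4\|M\|^2.$$

*Proof.* Take $W=1$ and $r=2$ in Section 3. By Eckart–Young, $\rho=\delta(M)$, which we may assume is positive. Here $D\mathcal A=I$, so $(c_{ji})$ is unitary. Lemmas 3.1 and 3.2 give $0\le\kappa\le\beta$.

Let $F$ be the primitive of $f$ that equals $\log x$ on $[s,\infty)$. It is increasing and concave. Put $\varphi=\operatorname{Tr}F(H)$. Then $\partial\varphi=\operatorname{Tr}R$, so $\bar\partial\partial\varphi=\kappa$. For large $|z|$ we have $\varphi=\log|\det(zI-M)|^2$. Hence $\kappa$ has compact support, and its mass is $n$ by (2). It follows that
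$$\varphi(z)=\int\log|z-\zeta|^2\,\kappa(\zeta)\,d\mu(\zeta),\tag{6}$$
since the difference of the two sides is harmonic and tends to zero at infinity.

Put $b=n/\beta=ns/(1+\varepsilon)$. Among densities of mass $n$ bounded by $\beta$, the one equal to $\beta$ on $|\zeta|^2<b$ minimizes the integral of every non-decreasing radial function. So, for non-decreasing $h$,
$$\int h(|\zeta|^2)\,\kappa\,d\mu\ge\beta\int_0^bh(u)\,du.\tag{7}$$

The mean of the $x_i(0)$ is $\|M\|^2/n$, which is at least $s$. By (6), (7) and the concavity of $F$,
$$n(\log b-1)\le\varphi(0)\le n\log(\|M\|^2/n).$$
Letting $\varepsilon\to0$ gives $s\le e\|M\|^2/n^2$. Since $\delta(M)^2=2s$, this is the first bound.

For the second bound, let $\Gamma$ have independent, centred, circular complex Gaussian entries of variance $2s/n$. Put
$$\psi(z)=\mathbb E\log|\det(zI-M-\Gamma)|^2.$$
We claim that $\psi\ge\varphi-\log n$. By unitary invariance of $\Gamma$, we may replace $zI-M$ with $\operatorname{diag}(\sqrt{x_i})$. Multiply the off-diagonal part of $\Gamma$ by a complex parameter $\tau$. The logarithm of the absolute determinant is subharmonic in $\tau$, and its law is the same for all $|\tau|=1$. Comparing with $\tau=0$,
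$$\psi(z)\ge\sum_i\mathbb E\log|\sqrt{x_i}-\Gamma_{ii}|^2=\sum_i\mathbb E\log\max\{x_i,|\Gamma_{ii}|^2\}\ge\sum_i\log\max\{x_i,s/n\}.$$
The last step uses $\mathbb E\log|\Gamma_{ii}|^2=\log(2s/n)-\gamma$, where Euler's constant $\gamma$ is less than $\log2$. Only $x_1$ can be below $s$, and $F(x)\le\log\max\{x,s\}$. The claim follows.

Now define
$$J(\chi)=\int_0^b\bigl(\langle\chi\rangle_{\sqrt u}-n\log u\bigr)du,\qquad h(v)=\int_0^b\log_+(v/u)\,du.$$
The function $h$ is increasing, and $h(v)\le v$ with equality for $v\le b$. Since $\langle\log|z-\zeta|^2\rangle_{\sqrt u}=\log\max\{u,|\zeta|^2\}$, equations (6) and (7) give
$$J(\varphi)=\int h(|\zeta|^2)\,\kappa\,d\mu\ge nb/2.$$
The same identity and Schur's inequality $\sum_i|\lambda_i(X)|^2\le\|X\|^2$ give
$$J(\psi)=\mathbb E\sum_ih(|\lambda_i(M+\Gamma)|^2)\le\|M\|^2+2sn.$$
By the claim, $J(\psi)\ge J(\varphi)-b\log n$. Letting $\varepsilon\to0$, we obtain $sn(n/2-\log n-2)\le\|M\|^2$, which is the second bound. ∎

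## 6. Examples and Sharpness

In this section we construct inputs that match the upper bounds. We then show that the perturbation structure matters.

### 6.1 Matrix Polynomials with a Large Radius

Give the binary forms of degree $k$ the orthonormal basis $X^iY^{k-i}/\sqrt{i!(k-i)!}$. This is the classical Fischer inner product, which is invariant under unitary changes of variables. Let $L_k(t)$ be the real $k\times(k+1)$ bidiagonal matrix of $\partial_X+t\,\partial_Y$, acting from degree $k$ to degree $k-1$. By invariance, $L_k(z)/\sqrt{1+|z|^2}$ has the same singular values as $\partial_X$, namely $\sqrt1,\dots,\sqrt k$.

Form the $n\times n$ pencil
$$\mathcal P_n=L_{\lfloor n/2\rfloor}\oplus L_{\lfloor(n-1)/2\rfloor}^T.$$
At every $z$, its squared singular values are $(1+|z|^2)\lfloor i/2\rfloor$ for $i=1,\dots,n$. In particular, $\|\mathcal P_n\|^2=2\lfloor n^2/4\rfloor$.

**Theorem 6.1.** For all $d\ge1$ and $2\le r\le n$, the real matrix polynomial $\mathcal A=\mathcal P_n(t^d)$ satisfies
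$$\rho_r^{\mathbb R}(\mathcal A)\ge\rho_r^{\mathbb C}(\mathcal A)=\sqrt{\frac{\lfloor r^2/4\rfloor}{(d+1)\lfloor n^2/4\rfloor}}\;\|\mathcal A\|\ge\sqrt{r(r-1)}\,\operatorname{rms}(\mathcal A).$$

*Proof.* For $u\ge0$ and $0\le j\le d$ we have $u^j+u^{d-j}\le1+u^d$. Hence $(1+|z|^{2d})/W(z)\ge2/(d+1)$, with equality on the unit circle. Since $\sum_{i\le r}\lfloor i/2\rfloor=\lfloor r^2/4\rfloor$, formula (1) gives $\rho_r^{\mathbb C}(\mathcal A)^2=2\lfloor r^2/4\rfloor/(d+1)$. Finally, $4\lfloor r^2/4\rfloor\ge r(r-1)$. ∎

By Theorems 4.3 and 6.1, the supremum in Problem 2.2 has order $r/(n\sqrt{d+1})$ over both fields, with absolute constants. Theorems 4.1 and 6.1 give more for pencils.

**Corollary 6.2.** Over non-zero complex $n\times n$ pencils, with $d=1$ and $n\ge2$,
$$\frac{\sqrt2}n\le\sup_{\mathcal A}\frac{\rho_2^{\mathbb C}(\mathcal A)}{\|\mathcal A\|}\le\frac{\sqrt2}{n-1}.$$

Although $\mathcal P_n$ is singular, restricting to regular inputs changes none of these suprema. Regular matrix polynomials are dense, and distance functions are continuous.

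### 6.2 Matrices Far from Derogatory Ones

**Theorem 6.3.** As $n\to\infty$,
$$\max_{0\ne M\in\mathbb C^{n\times n}}\frac{\delta(M)}{\|M\|}=\frac{2+o(1)}n.$$

*Proof.* The upper bound follows from Theorem 5.1. For the lower bound, index rows and columns from $0$, and put $k=\lfloor n/2\rfloor$ and $T=n^{7/8}$. Let the only non-zero entries of $M$ be
$$M_{j-1,j}=\begin{cases}\sqrt j,&1\le j<k,\\ T,&j=k,\ k+1,\\ \sqrt{n-j},&k+1<j<n.\end{cases}$$
Then $\|M\|=(1+o(1))n/2$. It suffices to show that the second smallest singular value of $M-zI$ is at least $1-o(1)$, uniformly in $z$.

Let $S_q$ be the $(q+1)\times q$ matrix with $-z$ in position $(i,i)$ and $\sqrt{i+1}$ in position $(i+1,i)$. For $y\in\mathbb C^q$, with $y_q=0$, expansion gives
$$\|S_qy\|^2=\|y\|^2+\sum_{i<q}|\sqrt{i+1}\,y_{i+1}-\bar zy_i|^2.$$
So all $q$ singular values of $S_q$ are at least $1$.

Suppose first that $|z|\le2\sqrt n$. Rows $k-1,k$ and columns $k,k+1$ of $M-zI$ form the block
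$$P=\begin{pmatrix}T&0\\-z&T\end{pmatrix},$$
and $\|P^{-1}\|_2\le2/T$ for large $n$. Up to reordering, the complementary submatrix is $B=S_{k-1}^T\oplus S_{n-k-2}$, whose second smallest singular value is at least $1$.

Block elimination with pivot $P$ reduces $M-zI$ to $P\oplus B'$, using left and right factors of the form $I+O(|z|/T)$ in spectral norm. The Schur complement $B'$ differs from $B$ in a single entry, of modulus $|z|^3/T^2\le8n^{-1/4}$. This gives the required bound.

Suppose next that $|z|>2\sqrt n$. Let $N$ retain only the two entries $T$ of $M$, so that $\|M-N\|_2\le\sqrt{n/2}$. Then $N-zI$ is the direct sum of $-zI_{n-3}$ and a $3\times3$ bidiagonal block. That block contains a triangular $2\times2$ submatrix whose diagonal entries have modulus $\max\{T,|z|\}$ and whose other entry is no larger.

Thus $N-zI$ has an $(n-1)\times(n-1)$ submatrix with least singular value at least $|z|/2$. The second smallest singular value of $M-zI$ is therefore at least $\sqrt n-\sqrt{n/2}$, which exceeds $1$ for large $n$. ∎

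### 6.3 Preserving Zero Coefficients

**Example 6.4.** Let $C$ be the cyclic shift matrix and $\mathcal A=I+t^dC$. Consider a perturbation of norm less than $1$ that leaves zero coefficients unchanged. The leading $(n-1)\times(n-1)$ submatrix remains triangular with non-zero constants on its diagonal, so the Smith form remains trivial. The structured radius is therefore at least
$$1=\sqrt{n(d+1)/2}\;\operatorname{rms}(\mathcal A).$$
Hence Theorem 4.3 does not extend to support-preserving perturbations.

## 7. Conclusion and Topics for Future Research

When all coefficients may be perturbed, the worst-case distance to McCoy rank at most $n-r$ is of the order of $r$ times the root mean square coefficient. This holds for every size, every positive degree and both fields. For complex perturbations and $r=2$, the factor multiplying the root mean square tends to $2$ as $n\to\infty$, for pencils and for scalar matrices alike.

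Several constants remain undetermined. We conjecture that $\mathcal P_n$ is exactly extremal in Corollary 6.2, so that the supremum there is $\lfloor n^2/2\rfloor^{-1/2}$. We do not know the sharp leading constants for real perturbations, for $d\ge2$, or for $r\ge3$. It would also be useful to characterize the sparsity patterns for which a bound like Theorem 4.3 holds under support-preserving perturbations.
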